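\documentclass[11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\LOCAL{$\mathcal{LOCAL}$\xspace}
\def\GOSSIP{$\mathcal{GOSSIP}$\xspace}
\def\NeighborExchange{{\sc NeighborExchange}\xspace}

\begin{document}

\title{Local Computation by Gossip:\\ A Short Proof of the Additive Simulation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Censor-Hillel, Haeupler, Kelner and Maymounkov showed that a $T$-round \LOCAL algorithm on an $n$-node network can be simulated, with high probability, in $O(T+\mathrm{polylog}\,n)$ rounds of the \GOSSIP model, where a node may call only one neighbor per round. Here messages are unbounded, and each node knows its neighbors' identifiers and a polynomial upper bound on $n$. Haeupler later simplified the part of the argument that gives a multiplicative overhead. The additive bound has continued to rest on a construction of nearly additive spanners, together with further properties of that construction.

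We give a short proof of the whole simulation theorem that invokes no spanner construction and no result on conductance. A greedy packing of path segments produces a family of trees in which each node appears $O(\log\log n)$ times, and random delays move messages along these trees at constant speed. The only results used without proof are Luby's maximal independent set algorithm and Hoeffding's inequality.
\end{abstract}

\maketitle

\section{Introduction}

Distributed algorithms are commonly designed for the \LOCAL model, in which a node talks to all of its neighbors in every round. The \GOSSIP model lets a node place just one call per round. Since the nodes do not know the topology, they cannot tell in advance which of their edges matter, and one might expect a slowdown comparable to the degree.

Censor-Hillel, Haeupler, Kelner and Maymounkov~\cite{CHKM} showed that the loss is only a constant factor and an additive polylogarithmic term. Their argument has two stages. The first simulates a single \LOCAL round in polylogarithmic time, and it now has a very short proof due to Haeupler~\cite{Haeupler}. The second makes the overhead additive by building one of Pettie's spanners~\cite{Pettie} and communicating over it. This paper replaces the second stage with a direct argument.

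\subsection{Our results}

Let $\Delta$ be the maximum degree of the network $G$. Let $\delta$ be its \emph{hereditary density}, the least integer such that every set of $s$ nodes spans at most $\delta s$ edges.

\begin{theorem}\label{thm:main}
Suppose that messages are unbounded and that each node knows its neighbors' identifiers and a polynomial upper bound on $n$. A \LOCAL algorithm that takes $T\ge1$ rounds on $G$ can be simulated in the \GOSSIP model so that all nodes have their outputs after
\[
O\Big(\min\big\{\,T\log n+\log^2 n,\quad T\delta+\delta\log n,\quad T\Delta,\quad T+\log^{32}n\,\big\}\Big)
\]
rounds. The first three bounds always hold, and the fourth holds with high probability. The nodes need not know $T$, $\delta$ or $\Delta$.
\end{theorem}

This contains the simulation theorem~\cite[Theorem~1.2]{CHKM}, whose bound is a minimum of six terms. Three of them are $T\delta+\delta\log n$, $T\Delta$ and $T+\log^{O(1)}n$. The others are
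\[
T\log^3n,\qquad T\,2^{\log^*n}\log n+\log^4n,\qquad T\log n+2^{\log^*n}\log^4n,
\]
and each is $\Omega(T\log n+\log^2n)$. The case $T=1$ gives~\cite[Theorem~1.1]{CHKM}. Simulating flooding gives rumor spreading in $O(D+\mathrm{polylog}\,n)$ rounds, with high probability, on networks of diameter $D$.

Our contribution is the proof of the fourth bound, in Section~\ref{sec:trees}. The first three have short known proofs, which we include in Sections~\ref{sec:doubling} and~\ref{sec:sparse}.

\subsection{Our Techniques}

A rooted tree is easy to use in the \GOSSIP model, since every node can simply call its parent. We therefore look for trees that overlap little and in which a message can cover a polylogarithmic distance $\ell$ by a walk of length $O(\ell)$, changing trees only rarely.

We build the trees from the largest scale downward. At each scale we cluster the relevant nodes and cut every relevant shortest path into a constant number of blocks. We then choose a maximal collection of disjoint blocks, using at most one path for each ordered pair of clusters. Maximality leaves two possibilities for any path.
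\begin{itemize}
\item A block was chosen on some path between the same two clusters. The message switches to that path. The detour is paid for by the chosen block, which is a tree of the family and needs no further work.
\item Every block of the path touches a chosen block. The message stays on its path and pays nothing at this scale.
\end{itemize}
In neither case does the stretch grow. In both cases the remaining work lies near the few chosen paths, so the next scale has far fewer places to serve. Their number per ball drops from $N$ to $O(N^{2/3})$, and after $O(\log\log n)$ scales it is constant.

To use all the trees at once, we send periodic waves of calls up and down each tree, with random offsets. A node can serve two waves at the price of a factor of two. Three waves meet so rarely that an entire walk avoids such meetings with probability at least $1/2$.

\subsection{Related Work}

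The simplest earlier proof of the additive bound that we know combines Haeupler's protocol~\cite{Haeupler} with Sections~4 and~5 of~\cite{CHKM}. Haeupler describes this combination as significantly less simple than his own algorithm. It needs the construction and analysis of Pettie's linear-size $(O(1),\mathrm{polylog}\,n)$-spanner~\cite{Pettie}, a distributed implementation of it, and a constant bound on its hereditary density. The arXiv version of~\cite{CHKM} leaves the last two to the reader. The density bound does not follow from the size bound, since a graph with $O(n)$ edges can contain a clique on $\sqrt n$ nodes. Our proof needs none of these ingredients, and the load on each node can be read off from the construction. Recent work of Dufoulon, Moses and Pandurangan~\cite{DMP} treats the different problem of gossip with small messages.

Much of what we use is borrowed. Section~\ref{sec:doubling} is Haeupler's deterministic tree gossip and his doubling argument, in condensed form. Section~\ref{sec:sparse} is the {\tt DirectExchange} algorithm of~\cite{CHKM}, which peels off low-degree nodes as in~\cite{BE}. Reversing a sequence of calls, reducing simulation to broadcast, and interleaving protocols all appear in~\cite{CHKM}.

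In Section~\ref{sec:trees}, the clustering is standard ball growing~\cite{AP}. Keeping one path per pair of nearby clusters, over $O(\log\log n)$ scales with doubly exponential counts, comes from the literature on nearly additive spanners~\cite{EP,TZ,Pettie,BP}. Those constructions proceed from small scales to large ones and bound the total number of edges. Random delays are the packet routing technique of Leighton, Maggs and Rao~\cite{LMR}. To our knowledge, the top-down packing of blocks and the resulting Lemma~\ref{lem:trees} are new.

\section{Preliminaries and Definitions}

\subsection{The Models}

The network is a connected undirected graph $G=(V,E)$ on $n\ge2$ nodes with distinct identifiers. We write $d(u,v)$ for distance in $G$ and $B(u,r)=\{v:d(u,v)\le r\}$. Each node knows its neighbors' identifiers. We write as if it also knew $n$; a common polynomial upper bound can be used in place of $n$ throughout. Put $\lambda=\lceil\log_2n\rceil$.

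Rounds are synchronous, and messages and local computation are unbounded. In a \LOCAL round, every pair of neighbors exchanges information. In a \GOSSIP round, each node calls at most one neighbor, and the two ends of each call exchange what they knew at the start of the round. A node may receive any number of calls. We measure the time until all nodes have their outputs, and a node keeps relaying after it has produced its own. \emph{With high probability} means with probability at least $1-n^{-c}$ for any fixed $c$, on which the hidden constants may depend.

\subsection{Local Broadcast}

In \emph{$T$-local broadcast}, every node starts with a message, and every node $v$ must obtain the messages of all nodes in $B(v,T)$. The case $T=1$ is called \NeighborExchange.

\begin{lemma}\label{lem:reduce}
Suppose we are given a constant number of \GOSSIP protocols that do not depend on $T$. Then a $T$-round \LOCAL algorithm can be simulated within a constant factor of the time that the fastest of them takes to achieve $T$-local broadcast.
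\end{lemma}

\begin{proof}
Let a node's message consist of its identifier, neighbor list, input and random bits. Run the protocols separately, taking turns round by round. The messages from $B(v,t)$ determine the state of $v$ after $t$ \LOCAL rounds, and the neighbor lists tell $v$ whether it has all of them. So $v$ simulates as many rounds as its information allows, and outputs when its simulated copy does.
\end{proof}

\subsection{Two Standard Tools}

\emph{Luby's algorithm}~\cite{Luby} (see also~\cite{ABI}) finds a maximal independent set of any graph with at most $N$ vertices in $O(\log N)$ \LOCAL rounds, with probability at least $1-N^{-c}$ for any fixed $c$. \emph{Hoeffding's inequality}~\cite{Hoeffding} implies that $h$ independent fair coins show at most $h/4$ heads with probability at most $e^{-h/8}$.

\section{Solving \NeighborExchange in $O(\log^2n)$ Rounds}\label{sec:doubling}

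Following Haeupler~\cite{Haeupler}, we construct sets of calls $K_1,\dots,K_\lambda$, each with at most one call per caller, so that each can be played in one round. Let $\Pi_i$ be the sequence $K_i,\dots,K_1,K_1,\dots,K_i$, with $\Pi_0$ empty.

\begin{quote}\small
\texttt{TreeGossip:}
\begin{itemize}
\item[1.] For $i=0,\dots,\lambda-1$: give every node a fresh token bearing its identifier, and play $\Pi_i$. Each node $v$ that misses the token of some neighbor picks one such neighbor $w$ and puts the call from $v$ to $w$ into $K_{i+1}$.
\item[2.] Play $\Pi_\lambda$ repeatedly.
\end{itemize}
\end{quote}

\begin{theorem}[Haeupler]\label{thm:doubling}
Step 1 takes at most $\lambda^2$ rounds, and every play of $\Pi_\lambda$ solves \NeighborExchange. Hence $T$-local broadcast takes at most $\lambda^2+2\lambda T$ rounds, as does the round-by-round simulation of $T$ \LOCAL rounds.
\end{theorem}

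\begin{proof}
Step 1 takes $\sum_{i<\lambda}2i\le\lambda^2$ rounds. Let $A_i(v)$ be the set of nodes that hold a fresh token from $v$ after $K_i,\dots,K_1$ are played. Then $v\in A_i(v)\subseteq A_{i+1}(v)$. Calls work in both directions, so $A_i(v)$ is also the set of nodes from which $K_1,\dots,K_i$ carries a token to $v$. Therefore $\Pi_i$ carries a token from $w$ to $v$ if and only if $A_i(w)\cap A_i(v)\ne\emptyset$.

Call $v$ \emph{$i$-unfinished} if it has a neighbor $w$ with $A_i(w)\cap A_i(v)=\emptyset$. We show by induction that then $|A_i(v)|\ge2^i$. This is clear for $i=0$. An $(i+1)$-unfinished node $v$ is also $i$-unfinished, so in $K_{i+1}$ it calls some $w$ with $A_i(w)\cap A_i(v)=\emptyset$. This $w$ is $i$-unfinished too. Thus $A_{i+1}(v)$ contains the disjoint sets $A_i(v)$ and $A_i(w)$, each of size at least $2^i$.

A $\lambda$-unfinished node $v$ would have $A_\lambda(v)=V$, which meets every $A_\lambda(w)$. So there is no such node.
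\end{proof}

\section{Solving Local Broadcast in Sparse Graphs}\label{sec:sparse}

If every node calls its neighbors in cyclic order, $T$-local broadcast takes at most $T\Delta$ rounds. To replace $\Delta$ by $\delta$, the nodes divide the edges among themselves, as in~\cite{CHKM}. An edge is \emph{free} until one of its endpoints adopts it.

\begin{quote}\small
\texttt{DirectExchange:} Run the following two processes in alternate rounds.
\begin{itemize}
\item[1.] For $g=1,2,4,\dots$, perform $\lambda+1$ phases of $g$ rounds each. A node with at most $g$ free edges at the start of a phase adopts them all, and calls along each of them during the phase to say so.
\item[2.] Each node calls along its adopted edges in cyclic order.
\end{itemize}
\end{quote}

\begin{theorem}[Censor-Hillel, Haeupler, Kelner and Maymounkov]\label{thm:sparse}
{\tt DirectExchange} achieves $T$-local broadcast in $O(T\delta+\delta\log n)$ rounds.
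\end{theorem}

\begin{proof}
Consider the first $g\ge4\delta$, so that $g<8\delta$. If $s$ nodes have a free edge at the start of a phase, there are at most $\delta s$ free edges. Hence at most $2\delta s/g\le s/2$ nodes have more than $g$ of them, and the phase at least halves $s$. After $\lambda+1$ such phases no edge is free, and $O(\delta\log n)$ rounds have passed in total. A node adopts edges only once, so it has fewer than $8\delta$ of them. From then on, every edge is used in every $16\delta$ consecutive rounds.
\end{proof}

\section{Simulation and Families of Trees}\label{sec:trees}

We now prove the additive bound. Subsection~\ref{sec:family} builds the trees and Subsection~\ref{sec:waves} schedules calls on them. Fix
\[
b=2\cdot6^3=432,\qquad C=6b^2,\qquad k=\lceil\log_{3/2}\log_2n\rceil,\qquad q=4k+(6b)^3 .
\]
Let $p$ be a positive integer, which will be the period of the schedule, and put $\ell=b^kp$.

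\subsection{A Family of Trees with Small Overlap}\label{sec:family}

\begin{definition}
Given a family of rooted subtrees of $G$, a \emph{leg} is a path inside one of the trees. Its \emph{cost} is its number of edges plus $2p$. A \emph{route} is a sequence of legs, each starting where the previous one ends, and its cost is the sum of their costs.
\end{definition}

\begin{lemma}\label{lem:trees}
There is a family of rooted subtrees of $G$ such that each node lies in at most $q$ trees, and any two nodes at distance at most $\ell$ are joined by a route of cost at most $C\ell$. The trees have depth $O(\ell)$. With high probability, such a family can be computed in $O(\ell\log n)$ \LOCAL rounds, with each node learning its parent and depth in each of its trees.
\end{lemma}

The construction has levels $i=0,\dots,k$, with parameters
\[
\rho_i=\ell/b^i\qquad\text{and}\qquad m_i=3b\cdot n^{(2/3)^i}.
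\]
Note that $\rho_k=p$, that $m_{i+1}^3=3b\,m_i^2$, and that $m_k\le6b$.

Level $i$ has a set $X_i$ of \emph{hubs}, starting with $X_0=V$. A node is \emph{active} at level $i$ if it is within distance $2\rho_i$ of $X_i$. A \emph{request} of level $i$ is an ordered pair $(u,v)$ with $u$ active at level $i$ and $d(u,v)\le\rho_i$.

\begin{quote}\small
\texttt{Pack:} For $i=0,\dots,k-1$, write $\rho=\rho_i$, $m=m_i$ and $r_j=2\cdot6^j\rho$, and do the following.
\begin{itemize}
\item[1.] \emph{(Types)} The \emph{type} of an active node $u$ is the least $j\in\{0,1,2\}$ such that $|X_i\cap B(u,r_{j+1})|\le m^{j+1}$.
\item[2.] \emph{(Forests)} For each $j$, choose a maximal set $S_j$ of type-$j$ nodes with pairwise distances greater than $2r_j$. Grow a breadth-first forest $F_j$ in $G$ from the roots $S_j$ to depth $3r_j$.
\item[3.] \emph{(Keys and blocks)} The \emph{key} of a request $(u,v)$ is the triple consisting of the type $j$ of $u$, the root of $u$ in $F_j$, and the root of $v$ in $F_j$. For each request, fix a shortest path from $u$ to $v$ and cut it into $b$ consecutive subpaths, called \emph{blocks}, each with at most $\rho_{i+1}$ edges. A block may be a single node.
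\item[4.] \emph{(Packing)} A \emph{candidate} is a request together with one of its blocks. Two candidates \emph{conflict} if they have the same key or their blocks share a node. Select a maximal conflict-free set of candidates.
\item[5.] \emph{(Output)} Add to the family the trees of $F_0,F_1,F_2$ and the selected blocks, each block rooted at its first node. Let $X_{i+1}$ consist of the first nodes of \emph{all} $b$ blocks of each selected request.
\end{itemize}
Finally, at level $k$, add a breadth-first tree of $B(x,3p)$ rooted at $x$ for each $x\in X_k$.
\end{quote}

Keys are well defined: by maximality $u$ is within $2r_j$ of $S_j$, and $d(u,v)\le\rho\le r_j$, so both nodes lie in $F_j$. We prove four claims.
\begin{itemize}
\item[(a)] Every ball of radius $b\rho_i$ contains at most $m_i^3$ nodes of $X_i$.
\item[(b)] Every node lies in at most $q$ trees.
\item[(c)] Every request of level $i$ has a route of cost at most $C\rho_i$.
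\item[(d)] With high probability, {\tt Pack} can be run in $O(\ell\log n)$ \LOCAL rounds.
\end{itemize}
Since $r_3=b\rho$, Claim (a) at level $i$ ensures that every active node receives a type in Step 1. Every pair at distance at most $\ell$ is a request of level $0$, so the claims prove Lemma~\ref{lem:trees}.

\begin{proof}[Proof of Claim {\rm(a)}]
The claim holds for $i=0$ because $m_0^3\ge n$. Assume it for some $i<k$. Every node $s$ of type $j$ satisfies
\begin{equation}\label{eq:growth}
|X_i\cap B(s,r_j)|\ge m^j\qquad\text{and}\qquad|X_i\cap B(s,6r_j)|\le m^{j+1}.
\end{equation}
The first inequality holds for $j=0$ because $s$ is active, and for $j>0$ by the minimality of $j$.

Fix a ball $B(z,b\rho_{i+1})=B(z,\rho)$ and a type $j$. Consider the selected requests with keys of type $j$ whose paths meet this ball. If there are any, let $u$ be the first node of one of them. All of these paths lie in $B(z,2\rho)$, so the roots in their keys are within $4\rho+3r_j\le5r_j$ of $u$. The balls of radius $r_j$ around distinct roots are disjoint and lie in $B(u,6r_j)$. Applying~\eqref{eq:growth} to the roots and to $u$ shows that there are at most $m$ roots, and hence at most $m^2$ keys.

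Each key is selected at most once. Over the three types, at most $3m^2$ selected requests therefore have paths meeting $B(z,\rho)$. They contribute at most $3bm^2=m_{i+1}^3$ nodes to $X_{i+1}$.
\end{proof}

\begin{proof}[Proof of Claim {\rm(b)}]
At each level $i<k$, a node lies in at most three forest trees and at most one selected block. At level $k$ it lies in at most $m_k^3\le(6b)^3$ trees, by Claim (a).
\end{proof}

\begin{proof}[Proof of Claim {\rm(c)}]
A tree added at level $i$ has depth at most $216\rho_i=b\rho_i/2$, so a leg in it costs at most $b\rho_i+2p\le2b\rho_i$. We use downward induction on $i$. Both nodes of a request of level $k$ lie in $B(x,3p)$ for some $x\in X_k$, so one leg suffices.

Let $(u,v)$ be a request of level $i<k$. By induction, if the first node of a block is active at level $i+1$, then the ends of that block are joined by a route of cost at most $C\rho_{i+1}=6b\rho_i$. There are two cases.

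\emph{Some selected request $(u',v')$ has the same key as $(u,v)$.} Go from $u$ to $u'$ by one leg in $F_j$, then from $u'$ to $v'$ block by block, then from $v'$ to $v$ by one leg in $F_j$. The selected block of $(u',v')$ is a third leg. Each of the other $b-1$ blocks starts at a node of $X_{i+1}$, so we replace it by the route given by induction. The total cost is at most
\[
3\cdot2b\rho_i+(b-1)\cdot6b\rho_i=C\rho_i .
\]

\emph{No selected request has that key.} By the maximality in Step 4, each block of $(u,v)$ shares a node with a selected block. Its first node is then within $2\rho_{i+1}$ of the first node of that selected block, which belongs to $X_{i+1}$. So induction applies to all $b$ blocks of $(u,v)$, and the total cost is at most $b\cdot6b\rho_i=C\rho_i$.
\end{proof}

\begin{proof}[Proof of Claim {\rm(d)}]
Steps 2 and 4 ask for maximal independent sets in four auxiliary graphs, each with at most $bn^2$ vertices. In Step 2 each node represents itself, and in Step 4 node $u$ represents the candidates of the requests $(u,v)$. Adjacent vertices have representatives at distance $O(\rho_i)$. For candidates this holds because equal keys give a common root, and intersecting blocks give intersecting paths.

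So $O(\rho_i)$ \LOCAL rounds suffice to discover the edges of an auxiliary graph, and to perform one round of Luby's algorithm on it. We run that algorithm for a fixed $O(\log n)$ rounds. Everything else at level $i$ requires looking only to distance $O(\rho_i)$. The total time is $\sum_iO(\rho_i\log n)=O(\ell\log n)$, and all $4k$ runs succeed with high probability.
\end{proof}

\subsection{The {\tt Waves} Algorithm for Local Broadcast}\label{sec:waves}

Now set
\[
p=4Cq^3b^k,\qquad\text{so that}\qquad\ell=4Cq^3b^{2k}.
\]
Since $b<(3/2)^{15}$, we have $b^k=O(\log^\gamma n)$ for a constant $\gamma<15$. As $q=O(\log\log n)$, it follows that $\ell=O(\log^{30}n)$. A \emph{step} consists of two \GOSSIP rounds, and an \emph{epoch} consists of $C\ell$ steps. For a fixed constant $c$, let
\[
h(T)=4\lceil T/\ell\rceil+\lceil8(c+2)\ln n\rceil .
\]

\begin{quote}\small
\texttt{Waves:}
\begin{itemize}
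\item[1.] \emph{(Setup)} Use {\tt TreeGossip} to simulate the following \LOCAL computation. Build the trees of Lemma~\ref{lem:trees}. For each tree and each of $h(n)$ epochs, the root draws independent uniform residues $\alpha,\beta$ modulo $p$. It sends all of them down its tree.
\item[2.] \emph{(Epochs)} In each epoch, a node has two \emph{duties} for each tree in which it has depth $a\ge1$. The upward duty is to call its parent in every step congruent to $\alpha-a$ modulo $p$. The downward duty is to call its parent in every step congruent to $\beta+a$.

A node is \emph{jammed} if three of its duties have the same residue, and it then places no calls in that epoch. Every other node has at most two duties per step and performs them all.
\end{itemize}
\end{quote}

\begin{theorem}\label{thm:waves}
For every $T$, with high probability {\tt Waves} achieves $T$-local broadcast in $O(T+\log^{32}n)$ rounds.
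\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trees} and Theorem~\ref{thm:doubling}, the setup takes $O(\ell\log^2n)$ rounds and succeeds with high probability. Condition on its success and on the trees. For each pair at distance at most $\ell$, fix a route of cost at most $C\ell$. These routes do not depend on the residues.

Suppose that no node of a route is jammed in some epoch. Each leg climbs its tree and then descends, where either part may be empty. The upward duties along the climb fall in consecutive steps, and so do the downward duties along the descent. A message therefore waits fewer than $p$ steps before each part and then crosses one edge per step. The number of steps spent on a leg is at most its cost, so the message traverses the route within the epoch.

A node has at most $2q$ duties, and their residues are independent and uniform. It is thus jammed with probability at most $\binom{2q}{3}/p^2\le2q^3/p^2$. A route has at most $C\ell$ nodes, so it contains a jammed node with probability at most
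\[
C\ell\cdot\frac{2q^3}{p^2}=\frac{2Cq^3b^k}{p}=\frac12 .
\]

All distances are less than $n$, so we may assume $T\le n$. Let $d(u,v)\le T$, and cut a shortest path from $u$ to $v$ into at most $\lceil T/\ell\rceil\le h(T)/4$ segments of length at most $\ell$. Each epoch uses fresh residues. Whatever happened earlier, it carries the message of $u$ to the end of the next segment with probability at least $1/2$. By comparison with independent fair coins, the message fails to reach $v$ within $h(T)$ epochs with probability at most $e^{-h(T)/8}\le n^{-c-2}$. A union bound covers all pairs $u,v$.

These epochs take $2C\ell\,h(T)=O(T+\ell\log n)$ rounds. Together with the setup, the total is $O(T+\ell\log^2n)=O(T+\log^{32}n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:reduce} to {\tt TreeGossip}, {\tt DirectExchange}, {\tt Waves}, and the protocol that calls all neighbors in cyclic order. None of them depends on $T$, $\delta$ or $\Delta$. Theorems~\ref{thm:doubling}, \ref{thm:sparse} and~\ref{thm:waves} bound the running times of the first three, and the last takes at most $T\Delta$ rounds.
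\end{proof}

\section{Discussion}

The approach of~\cite{CHKM} asks for a subgraph in which each node is responsible for a constant number of edges. Our proof gets by with less. A node may have $O(\log\log n)$ parents, because each of them has to be called only when a wave passes. This is what allows every level to take its own forests without regard to the other levels. We do not obtain a spanner of constant hereditary density, and the theorem does not need one.

Two questions remain. First, the constant $C$ and the exponent $32$ are large, since we chose the parameters to keep the proof short. It would be interesting to know whether $O(T+\log^2n)$ rounds suffice. Second, we use randomness only in Luby's algorithm and in the offsets of the waves. Deterministic substitutes for both would give a deterministic additive bound, a possibility raised in~\cite{Haeupler}. We do not know an equally simple substitute for the offsets.

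\end{document}
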